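\documentclass[11pt, reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ps}{\mathbf{P}^{*}}
\newcommand{\Geom}{\mathrm{Geom}}

\title{The order--disorder transition in the three-dimensional\\ Sepp\"al\"ainen--Johansson model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider directed first-passage percolation on $\Z^3$ in which the edges in two coordinate directions are free. The remaining edges carry i.i.d.\ nonnegative weights with finite mean and an atom at zero of mass less than one. The limit shape function vanishes on an explicit cone. We show that at distance $\delta$ from a fixed direction on the curved boundary of this cone it equals, up to logarithmic factors, $\delta^{3/2}$ times a quantile of the positive weights at a level of order $\delta$. If the weight law has mass $y^{\beta+o(1)}$ in $(0,y]$, the exponent of the transition is $3/2+1/\beta$, and nonzero passage times in the transition region have size $n^{-2/(3\beta)+o(1)}$. The main step is to find the coalescence exponent of the KPZ surfaces that bound the zero-weight clusters. Two surfaces started one unit apart are distinct at distance $n$ with probability $n^{-1/3+o(1)}$.
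\end{abstract}

\section{Introduction}

Let $\nu$ be a probability measure on $[0,\infty)$. Throughout, $\nu$ has finite mean and $q=\nu(\{0\})\in(0,1)$. Put weights on the directed edges of $\Z^2\times\Z$ by the following rules.
\begin{itemize}
\item The horizontal edges $(u,m)\to(u+e_i,m)$, $i=1,2$, have weight zero.
\item The vertical edges $(u,m)\to(u,m+1)$ have independent weights with law $\nu$.
\end{itemize}
Let $F(m,v)$ be the least total weight of a directed path from $(0,0)$ to $(v,m)$. A \emph{direction} is a vector $x=(x_1,x_2)$ with $x_1,x_2>0$ and $x_1+x_2=1$. Subadditivity gives a limit shape function
$$\mu(\rho,x)=\lim_n n^{-1}F(\lfloor\rho n\rfloor,\lfloor nx\rfloor)\quad\text{a.s.}$$
There is also an undirected version, in which we add $1$ to every weight and allow all nearest-neighbour paths. We write its time constant as $1+\rho+\tilde\mu(\rho,x)$, so that $0\le\tilde\mu\le\mu$.

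With $\Z$ in place of $\Z^2$ and Bernoulli weights, $F$ is the model of Sepp\"al\"ainen \cite{Sep} and Johansson \cite{Jo01}. Its limit shape function is zero in an ordered phase and leaves zero quadratically. Rahman \cite{Rah} showed that at this transition the passage time is of order one and is described by the top eigenvalues of the GUE minors. Ransford, Vet\H{o} and Vir\'ag \cite{RVV}, building on \cite{VV}, obtained the full scaling limit from the Brownian web. The web appears because the boundaries of the zero-weight clusters are coalescing random walks. In the solvable Bernoulli--exponential model \cite{BC}, where the positive weights accumulate at zero, the transition is cubic and critical passage times are of order $n^{-1/2}$ \cite{Ve}. For i.i.d.\ weights on $\Z^2$, the ordered phase is the flat edge of Durrett and Liggett \cite{DL}. Its endpoints were located by Marchand \cite{Ma}, and Auffinger and Damron \cite{AD} proved differentiability there.

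In three dimensions the ordered phase is still explicit. Rajesh and Dhar \cite{RD} observed that the boundary of the zero-weight cluster of the origin obeys the recursion of planar last-passage percolation with geometric weights. By \cite{Jo00}, it follows that $\mu(\rho,x)=0$ for $\rho\le\gamma(x)$, where
\begin{equation}\label{eq:gamma}
\gamma(x)=\frac{q(x_1+x_2)+2\sqrt{qx_1x_2}}{1-q}.
\end{equation}
These directions form a flat facet of the undirected limit shape. No formula for $\mu$ is known beyond the facet, even for Bernoulli weights. For the related three-dimensional corner growth model there is only a conjectured shape \cite{OKRM}.

We determine how $\mu$ and $\tilde\mu$ leave zero for every $\nu$, up to logarithmic factors. This requires a substitute for the coalescing random walks of the planar theory. The cluster boundaries are now surfaces with KPZ fluctuations, which can merge in one region and stay apart in another, and we have to find the rate at which they coalesce.

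\section{Results}

For $0<s<1-q$, define the quantile
$$Q(s)=\inf\{y>0:\nu((0,y])\ge s\}.$$

\begin{theorem}\label{thm:shape}
Fix a direction $x$. There are $c,C>0$ such that, for all small $\delta>0$ and $\rho=\gamma(x)+\delta$,
$$\frac{c\,\delta^{3/2}Q(c\delta)}{\log(1/\delta)}\;\le\;\tilde\mu(\rho,x)\;\le\;\mu(\rho,x)\;\le\;\delta^{3/2}Q(2\delta)\log^C(1/\delta).$$
\end{theorem}

The transition region has width $n^{1/3}$. Let $F_2$ be the GUE Tracy--Widom distribution function, let $\gamma'=\partial\gamma(x)/\partial q$, and put
$$\sigma=\sigma(x)=\frac{q^{1/6}(\sqrt{x_1}+\sqrt{qx_2})^{2/3}(\sqrt{x_2}+\sqrt{qx_1})^{2/3}}{(1-q)(x_1x_2)^{1/6}}.$$

\begin{theorem}\label{thm:window}
Fix a direction $x$. There is $C$ such that the following holds for $t\in\R$ and $a>0$. Let $\mathcal F_n=F(\lfloor\gamma(x)n+t\sigma n^{1/3}\rfloor,\lfloor nx\rfloor)$ and $Q_n=Q(a\sigma n^{-2/3}/\gamma')$. Then $\PP(\mathcal F_n>0)\to F_2(t)$, and
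$$\limsup_n\PP(\mathcal F_n>Q_n\log^Cn)\;\le\;F_2(t-a)\;\le\;\liminf_n\PP(\mathcal F_n\ge Q_n).$$
\end{theorem}

The limit of $\PP(\mathcal F_n>0)$ is Johansson's theorem \cite{Jo00}. The difficult parts of both theorems are the upper bounds on passage times.

\begin{corollary}\label{cor:exponent}
Suppose that $\nu((0,y])=y^{\beta+o(1)}$ as $y\downarrow0$, where $0<\beta<\infty$. Then
$$\mu(\gamma(x)+\delta,x)=\delta^{3/2+1/\beta+o(1)}\qquad(\delta\downarrow0),$$
and the same holds for $\tilde\mu$. Conditionally on $\mathcal F_n>0$, the ratio $\log\mathcal F_n/\log n$ converges in probability to $-2/(3\beta)$. If $\nu((0,y])=0$ for some $y>0$, these statements hold with $1/\beta=0$.
\end{corollary}

For example, Bernoulli weights give the exponent $3/2$, and a Bernoulli variable times an independent exponential gives $5/2$.

To state the underlying percolation results, give the vertical edges independent uniform labels $\xi\in(0,1)$. Let the weight be $0$ if $\xi\le q$ and $Q(\xi-q)$ otherwise. An edge is \emph{$s$-open} if it is horizontal or $\xi\le q+s$, and \emph{open} if it is $0$-open. Let $H_s(v)$ be the largest $m$ such that a directed $s$-open path joins the origin to $(v,m)$. The \emph{level} of a site $u\in\Z^2$ is $|u|=u_1+u_2$.

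To climb at slope $\gamma+\delta$ one must use $s$-open edges with $s$ of order $\delta$. The corresponding correlation length is $n=\delta^{-3/2}$. Over this length, one expects a highest $s$-open path to contain about $sn\approx n^{1/3}$ edges that are not open. The next theorem says that almost all of them can be avoided.

\begin{theorem}\label{thm:few}
Let $\X$ be a compact set of directions. There is $C$ such that the following holds for large $n$, for $v\in\Z^2$ with $v/n\in\X$, and for $0\le s\le n^{-2/3}\log n$. With probability at least $1-n^{-10}$, every $(v,m)$ with $0\le m\le H_s(v)$ is joined to the origin by a directed $s$-open path with at most $\log^Cn$ edges that are not open.
\end{theorem}

Let $f$ be a function on level $0$ with values in $\Z\cup\{-\infty\}$. The \emph{surface grown from $f$} is defined by $h=f$ on level $0$ and
\begin{equation}\label{eq:surface}
h(v)=\max_{i=1,2}\big(h(v-e_i)+w(v-e_i)\big),
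\end{equation}
where $w(u)$ is the number of consecutive open vertical edges above $(u,h(u))$. Thus $h(v)$ is the greatest height at which an open path from the graph of $f$ can enter the column over $v$. For a direction $x$, let $z(u)=z_x(u)=u_1-x_1|u|$ be the transversal coordinate.

\begin{theorem}\label{thm:coal}
Let $\X$ be a compact set of directions, $x\in\X$, $n\ge n_0(q,\X)$, and let $L\ge\log^3n$ be an integer. Suppose that $f(u)=-\infty$ whenever $|z(u)|>Ln^{2/3}$. Let $h$ and $h'$ be grown from $f$ and $f+1$ with the same edges. Then
$$\PP\big(h(v)\ne h'(v)\text{ for some $v$ on level $n$ with }|z(v)|\le Ln^{2/3}\big)\le L^{300}n^{-1/3}.$$
The exponent is sharp: if $f$ is finite exactly at the origin and $v=nx\in\Z^2$, then $\PP(h(v)\ne h'(v))\ge cn^{-1/3}/\log n$.
\end{theorem}

The gap $h'-h$ has mean one, so it is rarely as large as $n^{1/3}$. The work is to show that it cannot stay positive and much smaller than this. If it did, then many of $R$ consecutive slabs of levels would contain a box that is pivotal for its survival. These slabs hold only about $R^{5/3}$ boxes of KPZ proportions. A monotone event has on average at most about the square root of this number of pivotal boxes, and $R^{5/6}\ll R$.

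The square-root bound is a classical device \cite{AKN,CCFS}, and our use of it is close in spirit to Lacoin's proof of strong disorder for polymers \cite{La}. Theorem \ref{thm:few} is an analogue of the local finiteness of relevant separation points in the Brownian net; see \cite{SSS}. Theorem \ref{thm:shape} may be compared with the role of the correlation length and of weight quantiles in critical and near-critical planar first-passage percolation \cite{CCD,DLW}. We have not optimised the logarithmic factors, and we do not obtain a limit law for the nonzero values of $\mathcal F_n$.

\section{Preliminaries}

Constants $c,C>0$ may change from line to line. They depend on $\nu$ and on a compact set of directions containing $x$.

The law $\Geom(p)$ has mass $(1-p)p^j$ at $j\ge0$. We will use the following consequence of dividing generating functions.
\begin{itemize}
\item[(G)] If $p<p'\le1-c$, then a $\Geom(p')$ variable is the sum of a $\Geom(p)$ variable and an independent nonnegative variable. The latter has mean at least $p'-p$, and its mean and variance are $O(p'-p)$.
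\end{itemize}
Revealing the columns level by level shows that the $w(u)$ in \eqref{eq:surface} are i.i.d.\ $\Geom(q)$. Where $h=-\infty$ we supply independent copies. Let $G(u,v)$ be the maximum of $\sum w$ over up-right paths from $u$ to $v$, counting $u$ but not $v$. It is $-\infty$ if there is no such path. Then
$$h(v)=\max_{|u|=0}\big(f(u)+G(u,v)\big),\qquad H_0(v)\overset{d}{=}G(0,v)+w(v),$$
and $H_s$ is the same as $H_0$ with $q+s$ in place of $q$. Extend $\gamma$ to the quadrant by \eqref{eq:gamma} and let $\gamma_x(v)=\nabla\gamma(x)\cdot v$. A bar denotes centring: $\bar h=h-\gamma_x$ and $\bar G(u,v)=G(u,v)-\gamma_x(v-u)$.

We quote three facts about geometric last-passage percolation.
\begin{itemize}
\item[(F1)] \cite{Jo00,DNV} Suppose that $s\to0$, $|v|\to\infty$ and $v/|v|\to x$. Then $H_s(v)$, centred by $\gamma(v)$ with parameter $q+s$ and divided by $\sigma(x)|v|^{1/3}$, converges in law to $F_2$.
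\item[(F2)] \cite{BDMMZ} Uniformly for $v/|v|$ in a compact set of directions and $y\ge0$, we have $\PP(H_0(v)\le\gamma(v)-y|v|^{1/3})\le Ce^{-cy}$.
\item[(F3)] (Burke property; see \cite{BCS,Em}.) Let $q<\alpha<1$, and let $X\sim\Geom(\alpha)$ and $X'\sim\Geom(q/\alpha)$ be independent. Consider the recursion $B(v)=w(v)+\max_iB(v-e_i)$. Suppose that along a down-right path the increments of $B$ are independent of each other and of the later weights, with the law of $X$ on horizontal edges and of $X'$ on vertical edges. Then the same holds on every later down-right path.
\end{itemize}
Call a function on a level an \emph{$\alpha$-walk} if its increments in the direction $e_1-e_2$ are i.i.d.\ copies of $X-X'$. By (F3), the recursion for $B$ maps $\alpha$-walks to $\alpha$-walks. By reflection, so does the backward recursion $\psi(u)=\min_i\psi(u+e_i)-w(u)$. For each direction $x$ there is $\alpha=\alpha(x)$ with $(\E X,\E X')=\nabla\gamma(x)$.

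The next three lemmas are standard in kind. Their proofs follow \cite{Rai,EJS}, \cite{BSS} and \cite{CP} respectively.

\begin{lemma}\label{lem:tails}
For $v\in\Z^2_{\ge0}$ and $0\le\lambda\le c$,
\begin{equation}\label{eq:mgf}
\E e^{\lambda H_0(v)}\le C\exp\big(\lambda\gamma_x(v)+C\lambda^3|v|\big).
\end{equation}
If $v\ne0$ and $y\ge0$, then with probability at least $1-Ce^{-cy}$,
\begin{equation}\label{eq:tails}
-y|v|^{1/3}-C\frac{z(v)^2}{|v|}\;\le\;\bar G(0,v)\;\le\;y|v|^{1/3}-c\,\frac{z(v)^2}{|v|}.
\end{equation}
The upper bounds hold with the same constants for all parameters near $q$.
\end{lemma}

\begin{proof}
Let $\alpha_1=\alpha(x)$ and $\alpha_2=q/\alpha_1$. Run the recursion for $B$ in the quadrant with $B(0)=0$ and independent $\Geom(\alpha_ie^{-\lambda/2})$ increments on the $i$th axis. Weighting by $e^{\lambda B(k_1,0)}$ changes the parameter on the first axis to $\alpha_1e^{\lambda/2}$, after which (F3) applies. Hence
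$$\E e^{\lambda B(k_1,k_2)}=\prod_{i=1,2}\Big(\frac{1-\alpha_ie^{-\lambda/2}}{1-\alpha_ie^{\lambda/2}}\Big)^{k_i}.$$
The logarithm of the right side is odd in $\lambda$, so it equals $\lambda\gamma_x(k)+O(\lambda^3|k|)$. Since $B(v+(1,1))$ dominates $H_0(v)$ in law, we get \eqref{eq:mgf}.

The derivative of $\gamma_x(v)$ with respect to $\sqrt{x_2/x_1}$ is a positive multiple of $z(v)$. Moving $x$ by a small multiple of $z(v)/|v|$ therefore gives a direction $x'$ with $\gamma_{x'}(v)\le\gamma_x(v)-cz(v)^2/|v|$. Apply \eqref{eq:mgf} with $x'$ and $\lambda=c|v|^{-1/3}$ to get the upper bound in \eqref{eq:tails}. If $|z(v)|\le c|v|$, the lower bound follows from (F2) and $\gamma_x(v)-\gamma(v)\le Cz(v)^2/|v|$. Otherwise it follows from $G\ge0$.
\end{proof}

\begin{lemma}\label{lem:box}
Fix $\Lambda\ge1$, on which constants may now depend, and let $\ell$ be large and $d\in\R$. Let $U$ be the set of sites on level $0$ with $|z|\le\Lambda\ell^{2/3}$. Let $V$ be the set of sites on level $\ell$ with $|z-d\ell^{2/3}|\le\Lambda\ell^{2/3}$.
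\begin{itemize}
\item[(a)] For $y\ge0$, we have $\PP\big(\max_{U\times V}\bar G\ge(y-cd^2)\ell^{1/3}\big)\le Ce^{-cy}$.
\item[(b)] If $d=0$ and $A>0$, then $\PP\big(\min_{U\times V}\bar G\ge A\ell^{1/3}\big)\ge c(A)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take sites $u^*$ on level $-\ell$ and $v^*$ on level $2\ell$ whose $z$-coordinates are within $1$ of $0$ and $d\ell^{2/3}$. Condition on the weights on levels $0,\dots,\ell-1$, and let $(u,v)$ attain the maximum. By \eqref{eq:tails}, $\bar G(u^*,u)+\bar G(v,v^*)\ge-C\ell^{1/3}$ with conditional probability at least $1/2$. Now apply the upper bound in \eqref{eq:tails} to $\bar G(u^*,v^*)$.

(b) Let $\ell_k=\lfloor8^{-k}\ell/3\rfloor$, and let $k_0$ be the first index at which $\ell_k$ is below a large constant. Let $U_0$ consist of one site $u^*$ on level $\ell_0$ with $|z|\le1$, and let $U_{k_0}=U$. For $0<k<k_0$, let $U_k$ be an $\ell_k^{2/3}$-net of the sites on level $\ell_k$ with $|z|\le\Lambda\ell^{2/3}$. We may take $\#U_k\le C4^k$. Link each site of $U_k$ to the site of $U_{k-1}$ nearest to it in $z$. By \eqref{eq:tails} and a union bound, with probability at least $1/2$ all links out of $U_k$ have $\bar G\ge-Ck2^{-k}\ell^{1/3}$, for all $k\ge1$. Then $\min_{u\in U}\bar G(u,u^*)\ge-C\ell^{1/3}$.

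In the same way, $\min_{v\in V}\bar G(v^*,v)\ge-C\ell^{1/3}$ with probability at least $1/2$, where $v^*$ is on level $\ell-\ell_0$ and has $|z|\le1$. By (F1), $\bar G(u^*,v^*)\ge(A+2C)\ell^{1/3}$ with probability bounded below. These three events are independent.
\end{proof}

\begin{lemma}\label{lem:holder}
Let $n$ be large, $\log^3n\le K\le n^{1/100}$ and $n/2\le t\le n$. Let $h$ be grown from $f\not\equiv-\infty$, where $f=-\infty$ outside $|z|\le Kn^{2/3}$. With probability at least $1-Ce^{-cK}$, all $v,v'$ on level $t$ with $|z(v)|\le Kn^{2/3}$ satisfy
$$\bar h(v')-\bar h(v)\le CK^2|z(v')-z(v)|^{1/2}.$$
\end{lemma}

\begin{proof}
We may assume that \eqref{eq:tails} holds with $y=K$ for all pairs of sites involved, and that their weights are at most $K$. Then $\bar h(v')\le\max\bar f+Kn^{1/3}$ and $\bar h(v)\ge\max\bar f-CK^2n^{1/3}$. This settles the case $|z(v')-z(v)|\ge n^{2/3}$. By symmetry, suppose now that $0<z(v')-z(v)<n^{2/3}$.

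Let $A$ be a large constant. Start the recursion for $B$ on level $-1$ from an $\alpha$-walk, with $\alpha$ chosen so that $\bar B$ has mean increment $\theta=AKn^{-1/3}$. Put $p=B-w$, so that $p(v)=\max_{|u|=0}(p(u)+G(u,v))$. By (F3) and Bernstein's inequality, we may assume that on levels $0$ and $t$, within distance $Cn$ of the origin, each increment of $\bar p$ over $d$ steps is $\theta d+O(K\sqrt d)$. Normalise $\bar p(0)=0$.

If $z(u)\le Kn^{2/3}$, then $\bar p(u)+\bar G(u,v)\le(AK^2+CK^{3/2})n^{1/3}$. If $z(u)=\lceil2Kn^{2/3}\rceil$, this sum is at least $(2A-C)K^2n^{1/3}$. So the maximiser $u^*$ for $p(v)$ has $z(u^*)>Kn^{2/3}$. Let $u$ be the maximiser for $h(v')$. Any paths from $u$ to $v'$ and from $u^*$ to $v$ must meet, and hence
$$h(v')-h(v)\le G(u,v')-G(u,v)\le G(u^*,v')-G(u^*,v)\le p(v')-p(v).$$
Finally, $\theta d\le AK\sqrt d$ for $d\le n^{2/3}$.
\end{proof}

\section{Proofs of Theorems \ref{thm:shape} and \ref{thm:window}}

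In this section we assume Theorem \ref{thm:few}.

\begin{proof}[Proof of Theorem \ref{thm:shape}]
For the upper bound take $s=2\delta$, $n=\lceil(A/\delta)^{3/2}\rceil$ and $v=\lfloor nx\rfloor-e_1$, where $A$ is a large constant. By (G), the weights defining $H_s$ can be obtained from those defining $H_0$ by adding independent variables of mean at least $s$. Summing them along a geodesic for $H_0$ and using (F2) gives
$$\E H_s(v)\ge\E H_0(v)+s|v|\ge(\gamma(x)+2\delta)n-Cn^{1/3}.$$
Let $H$ be the largest $m\le H_s(v)$ with $F(m,v)\le Q(s)\log^Cn$. An $s$-open edge has weight at most $Q(s)$. So Theorem \ref{thm:few} and the Cauchy--Schwarz inequality give $\E H\ge\E H_s(v)-1$, which exceeds $\rho n$ when $A$ is large.

From $(v,H)$ take one free step in the direction $e_1$ and repeat the construction. Successive blocks use disjoint sets of columns, so their height gains are i.i.d. By the law of large numbers, $k$ blocks reach height $k\rho n$ for all large $k$. Their total weight is at most $kQ(s)\log^Cn$. Hence $\mu(\rho,x)\le n^{-1}Q(s)\log^Cn$, as required.

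For the lower bound take $s=c\delta$, with $c$ so small that replacing $q$ by $q+s$ raises $\gamma(x)$ by at most $\delta/2$. Consider a self-avoiding path from the origin to $(v,m)=(\lfloor nx\rfloor,\lfloor\rho n\rfloor)$ in the undirected model. Call a step a \emph{defect} if it goes backwards or its edge is not $s$-open. The weight of the path exceeds $|v|+m$ by at least $\min(2,Q(s))$ times the number of defects.

Suppose there are $k\le\varepsilon n$ defects. They cut the path into $k+1$ edge-disjoint directed $s$-open pieces. The displacements $(v_i,m_i)$ of the pieces satisfy $\sum v_i\le v+(k,k)$ and $m-k\le\sum m_i\le m+k$. There are at most $\exp(C\varepsilon\log(1/\varepsilon)n)$ choices of $k$, the displacements and the directions of the defects. By the BK inequality and \eqref{eq:mgf} with $\lambda=c\sqrt\delta$, each choice is realised with probability at most
$$\prod_i\PP(H_s(v_i)\ge m_i)\le C^{k+1}\exp(-\lambda\delta n/2+C\lambda^3n)\le C^{k+1}e^{-c\delta^{3/2}n}.$$
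The total tends to zero if $\varepsilon$ is a small multiple of $\delta^{3/2}/\log(1/\delta)$. Therefore $\tilde\mu\ge\varepsilon\min(2,Q(s))\ge c\,\varepsilon\,Q(s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window} and Corollary \ref{cor:exponent}]
Let $(v,m)$ be the endpoint in the definition of $\mathcal F_n$, and let $s=a\sigma n^{-2/3}/\gamma'$. By (F1), $\PP(H_0(v)<m)\to F_2(t)$ and $\PP(H_s(v)<m)\to F_2(t-a)$. The first event is $\{\mathcal F_n>0\}$. On the second, every path has an edge of weight at least $Q(s)$. Off the second, Theorem \ref{thm:few} gives $\mathcal F_n\le Q(s)\log^Cn$ except with probability $o(1)$.

Under the hypotheses of the corollary, $Q(s)=s^{1/\beta+o(1)}$. Substitute this in the two theorems, and let $a\to0$ and $a\to\infty$ in the second.
\end{proof}

\section{Proof of Theorem \ref{thm:few}}

In this section we assume Theorem \ref{thm:coal}. Put $L=\lceil\log^3n\rceil$. A vertical edge is \emph{pivotal} for two points if they are joined by a directed open path and every such path uses the edge. It is then also pivotal for the endpoints of any sub-path containing it.

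\begin{proposition}\label{prop:piv}
Let $\X$ be a compact set of directions and $v/n\in\X$. For every $m$, the probability that more than $L^Cn^{2/3}$ edges are pivotal for $(0,0)$ and $(v,m)$ is at most $Ce^{-cL}$.
\end{proposition}

\begin{proof}
Let $\X'$ be a compact neighbourhood of $\X$. Outside an event of probability $Ce^{-cL}$, the following hold in the box $[0,v]\times[0,n^2]$.
\begin{itemize}
\item[(i)] No column contains $L$ consecutive open edges. In particular, open paths from the origin stay below height $L(n+1)$.
\item[(ii)] Let $x\in\X'$ be the direction of any lattice vector in $[0,v]$. Every open path with displacement $(d,k)\in\Z^2\times\Z$ has $k\le\gamma_x(d)+L(1+|d|^{1/3})-cz_x(d)^2/|d|$, where $0/0=0$.
\item[(iii)] If two points with displacement $(d,k)$ have a pivotal edge and $d/|d|\in\X'$, then $k\ge\gamma(d)-L|d|^{1/3}$.
\end{itemize}
Here (ii) is \eqref{eq:tails} and a union bound. For (iii), note that (F2) remains true, with an extra factor $(1-q)^{-1}$, when one given edge is forced to be closed. Take a union bound over that edge and the endpoints.

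Suppose that an open path with displacement $(d,k)$ has an edge pivotal for its endpoints, and that $x=d/|d|\in\X'$. Cut it into three pieces, apply (ii) to each, and compare with (iii). This shows that the horizontal displacement $d'$ of any sub-path satisfies
\begin{equation}\label{eq:straight}
z_x(d')^2\le CL|d|^{1/3}|d'|.
\end{equation}

Fix an open path from $(0,0)$ to $(v,m)$, and let $\mathcal T$ be the set of levels that contain pivotal edges. By (i), it suffices to bound $\#\mathcal T$. Suppose that $\#\mathcal T\ge L^An^{2/3}$, where $A$ is a large constant. Choose an interval $I$ of integers that maximises $\#(\mathcal T\cap I)/(\#I)^{1/3}$, and put $r=\#I$ and $\tau=\#(\mathcal T\cap I)$. Then $r\ge\tau\ge cL^An^{1/3}r^{1/3}$, which gives
$$r\ge n^{1/2},\qquad\tau\ge cL^Ar^{2/3}.$$
By \eqref{eq:straight} for the whole path, its part over the levels in $I$ has direction in $\X'$. By \eqref{eq:straight} for that part, its horizontal projection lies in the tube of half-width $Lr^{2/3}$ around the chord joining its ends. There are at most $Cn^4$ possible tubes.

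Let $r'=\lfloor r/(4L)^3\rfloor$. By the choice of $I$, any $2r'+1$ consecutive levels contain at most $\tau/(2L)$ elements of $\mathcal T$. So there are at least $(\tau/2)^L$ tuples $(t_1,\dots,t_L)$ in $\mathcal T\cap I$ whose entries are more than $r'$ apart from each other and from $\max I$.

Now fix a tube. Let $h$ be the surface grown from the origin, and let $f_t$ be its restriction to the part of level $t+1$ inside the tube. Let $N_t$ be the event that the surfaces grown from $f_t$ and $f_t-L$ differ somewhere in the tube on level $t+1+r'$. This event depends on the columns on levels up to $t+r'$. Apply Theorem \ref{thm:coal}, with $r'$ and $L^4$ in place of $n$ and $L$, to $L$ consecutive pairs of surfaces. It shows that $N_t$ has conditional probability at most $L^Cr^{-1/3}$ given the columns on levels up to $t$.

For the tube found above, $N_t$ occurs whenever $t\in\mathcal T\cap I$ and $t+r'<\max I$. Indeed, by (i), closing a pivotal edge on level $t$ lowers $h$ by less than $L$ on level $t+1$. If $N_t$ failed, the lowered surface would be at least as high as our path where that path enters level $t+1+r'$. The point $(v,m)$ could then be reached without the pivotal edge, which is impossible.

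For a fixed tube, the expected number of separated $L$-tuples for which all the $N_{t_i}$ occur is at most $(L^Cr^{2/3})^L$. We have found at least $(cL^Ar^{2/3})^L$ of them. For large $A$, Markov's inequality and a union bound over tubes bound the probability of this by $Cn^4e^{-L}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:few}]
Call an edge \emph{extra} if it is $s$-open but not open. Let $\pi$ be an $s$-open path to $(v,H_s(v))$ with the fewest extra edges. It suffices to bound their number, since $\pi$ can be stopped at any lower height and completed by horizontal edges.

Outside an event of probability $Ce^{-cL}$, we have $H_s(v)\ge\gamma(v)-Ln^{1/3}$, and (i) and (ii) hold for $s$-open edges with parameter $q+s$. The change of parameter alters $\gamma_x(d)$ by at most $Csn\le Ln^{1/3}$. So \eqref{eq:straight} holds for $\pi$, with $d=v$. Every sub-path of $\pi$ that spans at least $n^{1/2}$ levels therefore has direction in $\X'$.

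Let $J=\lceil20\log n\rceil$ and $r_0=n/L^A$, where $A$ is a large constant. Consider two points of the box that are at most $r_0$ levels apart. Assume that they are fewer than $n^{1/2}$ levels apart or that their direction is in $\X'$. Let $N\le n^2$ be their number of pivotal edges. By (i) in the first case and Proposition \ref{prop:piv} in the second, $\PP(N>L^Cr_0^{2/3})\le Ce^{-cL}$.

Suppose that the least number of extra edges needed to join these points is exactly $J$. Then there is a set $E$ of $J$ extra edges all of which become pivotal when $E$ alone is made open. Summing over $E$, the probability of this is at most
$$\Big(\frac sq\Big)^J\,\E\binom NJ\le\Big(\frac{sL^Cr_0^{2/3}}q\Big)^J+Cn^{2J}e^{-cL}\le n^{-20},$$
provided that $A$ is large. There are $O(n^8)$ pairs of points, so with probability $1-O(n^{-12})$ this happens for none of them.

Each sub-path of $\pi$ has the fewest possible extra edges for its endpoints. Hence any $J$ consecutive extra edges of $\pi$ span more than $r_0$ levels, and $\pi$ has at most $J(L^A+1)$ extra edges.
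\end{proof}

\section{Proof of Theorem \ref{thm:coal}}

We may assume that $f\not\equiv-\infty$. The edges are invariant in law under vertical translation, so $h'$ has the law of $h+1$. Also $h'\ge h$. Thus
\begin{equation}\label{eq:meanone}
\E[h'(v)-h(v)]=1\quad\text{wherever $h(v)$ is finite.}
\end{equation}
If $f$ is finite only at the origin and $v=nx$, then \eqref{eq:tails} shows that gaps larger than $Cn^{1/3}\log n$ contribute at most $1/2$ to this mean. This proves the lower bound.

The upper bound is trivial unless $L\le n^{1/900}$, which we now assume. Put
$$M=L^6,\quad R=M^{18},\quad\ell=\Big\lfloor\frac n{2MR}\Big\rfloor,\quad b=\lceil\ell^{2/3}\rceil,\quad g=\frac{\ell^{1/3}}M,$$
and let $t_j=n-(MR-j)\ell$ for $0\le j\le MR$. \emph{Step} $j$ runs from level $t_j$ to level $t_{j+1}$. The steps are grouped into $M$ \emph{stages}, each of $R$ consecutive steps. The \emph{strip} is the set $|z|\le Mn^{2/3}$. Partition each level $t_j$ into \emph{intervals} of $b$ consecutive sites; at most $CM^2R^{2/3}$ of them meet the strip. Let
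$$T_j=\{h'-h\le g\text{ at all sites of level $t_j$ in the strip}\}.$$
A quantity is \emph{negligible} if it is at most $Ce^{-cM}$. Polynomial factors in $n$ do not affect this. Terms $o(1)$ tend to zero uniformly as $n\to\infty$.

We begin by representing the pair $(h,h')$ with two independent environments. The lower surface leaves column $u$ at height $h(u)+w(u)$. If $h'(u)\le h(u)+w(u)$, the upper surface leaves at the same height. Otherwise it meets only unexamined edges, and leaves at height $h'(u)+\hat w(u)$ for a fresh geometric variable $\hat w(u)$. So we may construct $(h,h')$ from two independent i.i.d.\ $\Geom(q)$ fields $w$ and $\hat w$. Let $\hat G$ denote last-passage values for $\hat w$, and let $\mathcal A_t$ be the $\sigma$-algebra generated by both fields on levels below $t$.

Give an up-right path $\pi_0,\pi_1,\dots,\pi_t$, with $|\pi_i|=i$, the running value
$$y_i=f(\pi_0)+1+\sum_{k<i}\hat w(\pi_k).$$
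Call the path \emph{alive} if $y_i>h(\pi_i)+w(\pi_i)$ for all $i<t$. By induction, $h'(v)$ is the maximum of $h(v)$ and the final values of the alive paths that end at $v$.

Next we test the gap against a random target. Let $\Pi$ be the $\sigma$-finite measure on integer-valued functions on a level under which the increments are those of an $\alpha(x)$-walk and the additive constant has counting measure. Let $\phi$ be a function on level $n$, and let $\mathbf P$ be the product of the law of $(w,\hat w)$ with $\Pi(d\phi)$. An alive path to level $n$ is \emph{winning} if $y_n\ge\phi(\pi_n)$. Define
$$\cS=\{h<\phi\text{ on level $n$, and there is a winning path}\}.$$
This event is increasing in $\hat w$ and decreasing in $w$. Given the two fields and the increments of $\phi$, the number of additive constants for which $\cS$ occurs is
$$Z=\max_{|v|=n}(h'-\phi)(v)-\max_{|v|=n}(h-\phi)(v).$$
As in \eqref{eq:meanone}, $\E Z=1$. Hence $\Ps=\mathbf P(\,\cdot\cap\cS)$ is a probability measure. If $D$ depends only on the two fields and the increments of $\phi$, then
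\begin{equation}\label{eq:bias}
\Ps(D)=\E[Z;D]\le Cn^2\,\PP(D)^{1/2}.
\end{equation}
In particular, such an event of negligible probability is also negligible under $\Ps$.

The central estimate is the following.

\begin{proposition}\label{prop:thin}
$\Ps(T_0\cap T_1\cap\dots\cap T_{MR})$ is negligible.
\end{proposition}

We prepare for its proof with three lemmas. Define $\hat\psi=\phi$ on level $n$ and, on earlier levels,
\begin{equation}\label{eq:psihat}
\hat\psi(u)=\max\Big(h(u)+w(u)+1,\ \min_i\hat\psi(u+e_i)-\hat w(u)\Big).
\end{equation}
This is the least value with which a path arriving at $u$ can go on to win. Put
$$A_t=\{u:|u|=t,\ h'(u)\ge\hat\psi(u)\}.$$
Every winning path passes through $A_t$. If $h<\phi$ on level $n$, then $\cS$ occurs exactly when $A_t$ is nonempty.

The first lemma identifies the law of $\hat\psi$. It is the analogue for surfaces of the reflection between forward and dual paths in \cite{STW}.

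\begin{lemma}\label{lem:dual}
Write $h_t$ and $\hat\psi_t$ for the restrictions to level $t$. Then
$$\mathbf P\big(h<\phi\text{ on level }n,\ \hat\psi_t\in d\psi\ \big|\ \mathcal A_t\big)=\mathbf 1\{\psi>h_t\}\,\Pi(d\psi).$$
\end{lemma}

\begin{proof}
The left side depends on $\mathcal A_t$ only through $h_t$. Fix $h_t$, and grow $h$ from it in a new configuration of edges on levels $t,\dots,n-1$. In the same configuration put $\psi=\phi$ on level $n$ and
$$\psi(u)=\min_i\psi(u+e_i)-\check w(u),$$
where $\check w(u)$ counts the consecutive open edges of column $u$ immediately below height $\min_i\psi(u+e_i)$. The $\check w(u)$ are i.i.d.\ $\Geom(q)$, so by (F3) the restriction of $\psi$ to level $t$ has distribution $\Pi$.

A path entering column $u$ at height $y$ can leave it at height $\min_i\psi(u+e_i)$ or more exactly when $y\ge\psi(u)$. So the statement $h<\psi$ holds either on all the levels $t,\dots,n$ or on none of them.

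Now condition on $\phi$ and on the field $w$ read off by $h$, and suppose that $h<\phi$ on level $n$. The edge above height $h(u)+w(u)$ is closed, and the edges above that one are independent and unexamined. Moreover $\min_i\psi(u+e_i)>h(u)+w(u)$. Thus $\psi$ obeys \eqref{eq:psihat} with fresh geometric variables, and has the same conditional law as $\hat\psi$.
\end{proof}

Let $\mathcal L_j$ be the event that the sites of $A_{t_j}$ in the strip lie in three consecutive intervals.

\begin{lemma}\label{lem:local}
For $D\in\mathcal A_{t_j}$, we have $\Ps((D\cap T_j)\setminus\mathcal L_j)\le o(1)\,\Ps(D)+\text{negligible}$.
\end{lemma}

\begin{proof}
Condition on $\mathcal A_{t_j}$ and assume $T_j$. By Lemma \ref{lem:dual}, we may work with a function $\psi$ on level $t_j$ under $\Pi$. A \emph{hit} is a site of the strip at which $\psi\le h'$. For an interval $I$, let $E_I$ be the event that $\psi>h$ on the whole level and there is a hit in $I$. Let $E_I^*\subset E_I$ be the event that, in addition, there is no hit outside $I$ and its two neighbours.

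Write the increments of $\psi$ as $X-X'$. In the $b$ increments immediately to the right of $I$, raise the parameter of $X$ so that its mean grows by $2g/b$. Do the same for $X'$ in the $b$ increments immediately to the left. Call the resulting measure $\Pi'$.

By (G), a sample from $\Pi'$ is $\psi+\Delta$, where $\psi$ has distribution $\Pi$ and $\Delta\ge0$ is independent of $\psi$ and vanishes on $I$. By Chebyshev's inequality, with probability $1-o(1)$ we have $\Delta\ge g$ everywhere outside $I$ and its neighbours. In that case $T_j$ shows that $\psi\in E_I$ implies $\psi+\Delta\in E_I^*$. Therefore
$$\Pi'(E_I^*)\ge(1-o(1))\,\Pi(E_I).$$

The log-likelihood ratio of the two laws of the increments is a sum of $2b$ independent terms. Each is a constant plus $O(g/b)=O(b^{-1/2}M^{-1})$ times a geometric variable, and the sum has mean $O(M^{-2})$. By Bernstein's inequality, it exceeds $M^{-1/2}$ with negligible probability under the new law. For given increments, $E_I$ occurs for at most $g$ additive constants. Hence
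$$\Pi'(E_I^*)\le e^{M^{-1/2}}\Pi(E_I^*)+\text{negligible}.$$
The last two displays give $\Pi(E_I\setminus E_I^*)\le o(1)\,\Pi(E_I^*)+\text{negligible}$. Now sum over the intervals that meet the strip. If $\cS$ occurs and $\mathcal L_j$ fails, then some $E_I\setminus E_I^*$ occurs. At most three of the $E_I^*$ occur together, and each implies $\cS$.
\end{proof}

\begin{lemma}\label{lem:winning}
There is a constant $\Lambda$ such that, outside an event of negligible $\Ps$-probability, every winning path $\pi$ stays in the strip and has, in each stage, at least $R/2$ steps with $|z(\pi_{t_{j+1}})-z(\pi_{t_j})|\le\Lambda b$.
\end{lemma}

\begin{proof}
Fix $v_0$ on level $n$ with $|z(v_0)|\le1$. By \eqref{eq:bias}, we may assume that \eqref{eq:tails} holds with $y=M$ for $G$ and $\hat G$ between all sites involved. We may also assume that $|\bar\phi(v)-\bar\phi(v_0)|\le M|z(v)-z(v_0)|^{1/2}$ wherever $h(v)$ is finite on level $n$.

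Let $W$ be the centred $\hat w$-weight of a winning path, and let $\zeta=n^{-2/3}\max_i|z(\pi_i)|$. On $\cS$ we have $\bar\phi(v_0)>\bar h(v_0)\ge\max\bar f-CMn^{1/3}$. Since the path wins,
$$W\ge-CM(1+\zeta^{1/2})n^{1/3}.$$
Cutting it where $|z|$ is largest gives $W\le(2M-c(\zeta-L)_+^2)n^{1/3}$. These two bounds force $\zeta\le M$, so the path stays in the strip. It follows also that each of its sub-paths has centred weight at least $-CM^{3/2}n^{1/3}\ge-R\ell^{1/3}$.

For intervals $I$ on level $t_j$ and $I'$ on level $t_{j+1}$, let $\chi(I,I')$ be $\ell^{-1/3}$ times the maximum of the centred $\hat G$ over $I\times I'$. Let $d(I,I')$ be the distance in $z$ between their left ends, divided by $b$. By Lemma \ref{lem:box}(a),
$$\sum_{I'}\E\exp\big(c\,[\chi(I,I')+d(I,I')]\big)\le C.$$
Different steps are independent. So, outside an event of probability $ne^{-R}$ for each stage, every sequence of intervals through that stage which starts in the strip has $\sum(\chi+d)\le CR$. For the sequence visited by a winning path, $\sum\chi\ge-R$. Hence $\sum d\le(C+1)R$, and at least half of the terms are bounded by a constant.
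\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:thin}]
Fix a stage. Let $D$ be the intersection of the events $T_j$ up to and including its first level. Let $D'\subset D$ be the intersection up to and including its last level. We show that
\begin{equation}\label{eq:halve}
\Ps(D')\le\tfrac12\Ps(D)+\text{negligible}.
\end{equation}
Iterating over the $M$ stages then proves the proposition.

Let $j$ be a step of the stage and let $I$ be an interval on level $t_j$ that meets the strip. Let $U$ and $V$ be the sites on levels $t_j$ and $t_{j+1}$ whose $z$-coordinate is within $(\Lambda+4)b$ of that of the left end of $I$. Define
$$K_{j,I}=\{\hat G(u,v)+g\le G(u,v)\text{ for all }u\in U,\ v\in V\}.$$
Since $g\le\ell^{1/3}$, Lemma \ref{lem:box}(a) for $\hat w$ and Lemma \ref{lem:box}(b) for $w$ give $\PP(K_{j,I})\ge c$. We estimate in two ways the $\Ps$-expectation on $D$ of
$$Y=\sum_{j,I}\big(\PP(K_{j,I})-\mathbf 1_{K_{j,I}}\big).$$

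\emph{Upper bound.} By \eqref{eq:tails} with $y=M$, outside a negligible event all geodesics from $U$ to $V$, in both fields, stay within $Mb$ of $I$ in the $z$-coordinate. So, with negligible error, we may define $K_{j,I}$ using only such paths. The modified events split into $3M$ classes, each consisting of at most $CMR^{5/3}$ independent events. By Hoeffding's inequality,
$$\PP(Y>R/M)\le CM\exp\big(-cR^{1/3}/M^5\big)+\text{negligible},$$
which is negligible because $R=M^{18}$. Together with \eqref{eq:bias}, this gives
\begin{equation}\label{eq:Yupper}
\mathbf E^*[Y;D]\le\frac RM\,\Ps(D)+\text{negligible}.
\end{equation}

\emph{Lower bound.} The event $K_{j,I}$ depends on finitely many weights on the levels $t_j,\dots,t_{j+1}-1$. It is increasing in $w$ and decreasing in $\hat w$. By the Harris inequality and Strassen's theorem, we can couple $(w,\hat w)$ with a pair $(w^\dagger,\hat w^\dagger)$ that has the conditional law given $K_{j,I}$, so that $w^\dagger\ge w$ and $\hat w^\dagger\le\hat w$, with equality on all other levels. This change does not affect $D$. Every path that wins after the change also wins before it, and $\cS^\dagger\subset\cS$.

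Let $P_{j,I}$ be the event that $T_j$ holds and that every winning path stays in the strip and passes through both $U$ and $V$. We claim that $\cS^\dagger$ fails on $P_{j,I}$. Otherwise some path wins after the change, and it passes through sites $u\in U$ and $v\in V$. Nothing has changed below level $t_j$, so its value at $u$ is at most $h'(u)\le h(u)+g$. Its value at $v$ is then at most
$$h(u)+g+\hat G^\dagger(u,v)\le h(u)+G^\dagger(u,v)\le h^\dagger(v).$$
But on $\cS^\dagger$ a winning path lies strictly above $h^\dagger$ on every level. This proves the claim, and so
$$\mathbf E^*\big[\PP(K_{j,I})-\mathbf 1_{K_{j,I}};D\big]=\PP(K_{j,I})\big(\mathbf P(\cS\cap D)-\mathbf P(\cS^\dagger\cap D)\big)\ge c\,\Ps(D\cap P_{j,I}).$$

Suppose that $\cS$, $D'$ and the conclusion of Lemma \ref{lem:winning} hold, and choose one winning path. Let $j$ be one of its steps with displacement at most $\Lambda b$. If $\mathcal L_j$ and $\mathcal L_{j+1}$ hold, then every winning path is within $3b$ of the chosen one at both ends of the step. Thus $P_{j,I}$ occurs for some $I$. Each failure of an event $\mathcal L_j$ spoils at most two steps. By Lemma \ref{lem:local}, we conclude that
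$$\mathbf E^*[Y;D]\ge cR\big(\tfrac12\Ps(D')-o(1)\,\Ps(D)\big)-\text{negligible}.$$
Comparing this with \eqref{eq:Yupper} gives \eqref{eq:halve} for large $n$.
\end{proof}

It remains to remove the random target and to bound the probability that some $T_j$ fails.

Let $\mathcal E$ be the event that all the $T_j$ hold, that $h'(v)>h(v)$ for some $v$ on level $n$ with $|z(v)|\le Ln^{2/3}$, and that the conclusion of Lemma \ref{lem:holder} holds for $h$ with $K=L$ and $t=n$. Condition on the two fields, assume $\mathcal E$, and choose such a site $v$. Put $A=CL^2$. Suppose that
\begin{equation}\label{eq:peak}
\bar\phi(v')-\bar\phi(v)\ge A|z(v')-z(v)|^{1/2}\quad\text{whenever }|z(v')-z(v)|\le3n.
\end{equation}
Then $v$ maximises $h-\phi$, and so $Z\ge1$.

The event \eqref{eq:peak} has probability at least $\exp(-CA^2\log n)$. To see this, consider the centred walk on one side of $v$. Require its first step to be at least $2A$. For each dyadic $k\le3n$, require that between times $k$ and $2k$ it rises by at least $A\sqrt k$ and never falls more than $A\sqrt k/2$ below its value at time $k$. These requirements keep it above $A\sqrt i$ at every time $i\le 3n$.

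The rise has probability at least $e^{-CA^2}$. For $k\le A^2$, use one large step followed by nonnegative ones. For $k>A^2$, cut the block into $\lfloor A^2\rfloor$ pieces, each of which rises by $2\sqrt k/A$ with probability bounded below. The second requirement has probability at least $1/2$ by Kolmogorov's inequality, and the two are positively correlated. There are $O(\log n)$ independent blocks on the two sides of $v$, which gives the stated bound.

By \eqref{eq:bias} and Proposition \ref{prop:thin},
$$\PP(\mathcal E)\le e^{CL^4\log n}\,\Ps\Big(\bigcap_jT_j\Big)\le C\exp(CL^4\log n-cL^6)\le e^{-L}.$$

Finally, apply Lemma \ref{lem:holder} with $K=M$ to each of $h$ and $h'$ on level $t_j$. Outside a negligible event, a gap larger than $g$ at one site of the strip forces a gap of at least $g/2$ at $cg^2/M^4$ sites of the strip. By \eqref{eq:meanone}, the sum of the gaps over the strip on that level has mean at most $CMn^{2/3}$. Markov's inequality gives
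$$\sum_j\PP(T_j^c)\le CMR\cdot\frac{M^5n^{2/3}}{g^3}+\text{negligible}\le CM^{10}R^2n^{-1/3}=CL^{276}n^{-1/3}.$$
Adding $\PP(\mathcal E)$ and the error $Ce^{-cL}$ from Lemma \ref{lem:holder} with $K=L$ yields the bound $L^{300}n^{-1/3}$ for large $n$. This proves Theorem \ref{thm:coal}, and with it Theorems \ref{thm:shape}, \ref{thm:window} and \ref{thm:few}. \qed

\end{document}
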